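\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{hypothesis}{Hypothesis $\mathbf{H}(p)$}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\P{{\mathsf P}}
\def\E{{\mathsf E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\er}{Erd\H{o}s--R\'{e}nyi}
\newcommand{\sa}{s_\mathrm{a}}
\newcommand{\su}{s_\mathrm{u}}
\newcommand{\DKL}{D_\mathrm{KL}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Bin}{\mathrm{Binom}}
\newcommand{\PDS}{\mathrm{PDS}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Hp}{\mathbf{H}(p)}
\newcommand{\Grow}{\textsc{AttrGrow}}
\newcommand{\Embed}{\textsc{Embed}}
\allowdisplaybreaks

\title{Sharp Computational Thresholds for Weakly Correlated Attributed Graph Alignment under an Exponential-Time Planted Subgraph Hypothesis}
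\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attributed graph alignment asks for the hidden correspondence between the users of two correlated graphs when the users also have public attributes. We study how much of this correspondence can be recovered efficiently in the attributed \er{} pair model with $n$ users, polynomially many attributes, and weakly correlated user-user edges: the base edge probability is fixed and the intersection graph has average degree $\Theta(\log n)$. A polynomial-time algorithm that grows a set of anchors aligns a fraction of the users given by the smallest fixed point of an explicit scalar map. Our main result is that, outside explicit boundary cases, no algorithm running in time $2^{O(n)}$ aligns a larger fraction. It assumes that a planted dense subgraph with $K$ vertices and logarithmic average degree cannot be recovered from a graph on $K^{1+\gamma}$ vertices in time $2^{O(K)}$, which is an exponential-time strengthening of the planted dense subgraph recovery conjecture. This hypothesis involves no critical constant, yet it yields thresholds with sharp constants, including one for seeded alignment. A reduction in the opposite direction shows that the hypothesis is also necessary for our lower bound. The regime of constant edge correlation is not covered.
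\end{abstract}

\section{Introduction}
In graph alignment one observes two correlated graphs and tries to recover the unknown correspondence between their vertices. In the attributed version, the vertices are users of a network and are also linked to publicly labelled attributes. The attributed \er{} pair model $\mathcal{G}(n,p,\su;m,q,\sa)$ of~\cite{ZWWW} describes this situation. A base graph has user-user edges with probability $p$ and user-attribute edges with probability $q$, and two copies of it are subsampled at rates $\su$ and $\sa$.

The information-theoretic limits have been studied both without attributes~\cite{CK,WXY} and with them~\cite{ZWWW,HTY,YG}. Less is known about the feasible region of efficient algorithms. Without attributes, polynomial-time algorithms are known above Otter's threshold~\cite{MWXY}, and at any constant correlation when the average degree is polynomial~\cite{DL}. With attributes, Wang, Zhang, Wang and Wang~\cite{WZWW} first align a set of \emph{anchors} through the attributes, and then align the other users through their edges to the anchors. They ask whether the remaining gap to the information-theoretic limit is fundamental. Later work~\cite{WWW} allows a vanishing edge correlation $\rho_{\mathrm u}$, provided that $n\rho_{\mathrm u}^2$ grows polynomially. On the negative side, the published evidence for hardness that we know of comes from low-degree polynomials~\cite{DDL,Li}. Average-case reductions apply to all algorithms~\cite{HWX,BB,BJ}, but they typically lose polylogarithmic factors and do not locate sharp thresholds; see the discussion in~\cite{SW}.

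In this paper, we determine the feasible region by a reduction, with sharp constants, in the regime
\[
p\in(0,1)\text{ fixed},\qquad np\su^2=(a+o(1))\log n .
\]
This is the scale of the information-theoretic threshold for dense base graphs. The user-user edges enter our results through the constant
\begin{equation}\label{eq:kappa}
\kappa\triangleq a\left(\log\tfrac1p-1+p\right).
\end{equation}
The attributes enter through a random variable $\xi$, the information in the attributes of a random user in units of $\log n$. If a fraction $\theta$ of the users are anchors, then the edges to the anchors supply $\kappa\theta$ further units, and a user needs one unit to be identified. Repeating the anchor step therefore follows the recursion
\begin{equation}\label{eq:rec}
\theta\ \mapsto\ \P(\xi+\kappa\theta>1),\qquad\text{started from }\theta=0.
\end{equation}
We prove three statements in this regime, for polynomially many attributes.
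\begin{enumerate}
\item A polynomial-time algorithm reaches the limit of~\eqref{eq:rec} (Theorem~\ref{thm:ach}).
\item Under an exponential-time hypothesis on planted dense subgraph (PDS) recovery, and outside explicit boundary cases, no algorithm running in time $2^{O(n)}$ aligns a larger fraction (Theorem~\ref{thm:conv}).
\item If the hypothesis is false, then so is this lower bound for some parameters (Theorem~\ref{thm:nec}).
\end{enumerate}
Thus the optimality of anchor growth is \emph{equivalent} to a statement about one graph with one hidden community.

For example, let $p=1/4$, $q=n^{-0.6}$ and $mq\sa^2\to1/2$, with $\sa\in(0,1)$ fixed. Exact alignment is information-theoretically feasible for every $a>4$. We show that it is feasible in polynomial time for $a>a_{\mathrm c}\approx6.969$. For every $a<a_{\mathrm c}$, under the hypothesis, the largest fraction of users that an efficient algorithm can align is $1-\frac32e^{-1/2}\approx 9.0\%$.

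The main contribution is Theorem~\ref{thm:conv}. The reduction labels each vertex of a PDS instance with a candidate pair of users, drawn in proportion to the likelihood ratio of their side information. It then turns PDS edges into pairs of user-user edges. With probability $e^{-O(n)}$, the planted set is labelled by a permutation and the output behaves like a true instance. This cost is affordable, because the planted set has entropy $\Theta(n\log n)$. The construction works as long as true pairs are rarely drawn twice, which is the case when the recursion~\eqref{eq:rec} has stalled. This is the source of the sharp constant.

Several ingredients have precedents. Paying $e^{O(n)}$ for a lucky labelling is the idea of color-coding~\cite{AYZ}, and reductions running in time $2^{O(n)}$ give worst-case lower bounds for subgraph isomorphism~\cite{Cygan}. The graph on candidate pairs goes back to~\cite{BaBu}, and our labelling resembles the likelihood encoder of~\cite{SCP}. The algorithm combines the anchors of~\cite{WZWW} with percolation matching~\cite{YaGr}, information-density tests~\cite{SGE19}, and refinement by linear assignment~\cite{LS}.

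Our hypothesis is stronger than the usual polynomial-time PDS conjecture. Also, our regime has $\su=\Theta(\sqrt{\log n/n})$, whereas~\cite{WZWW} assumes $p=o(1)$ and $\su=\Theta(1)$. We do not settle their question for constant $\su$.

\section{Model}\label{sec:model}

\emph{\textbf{Graph generation.}} The base graph has $n$ users and $m$ attributes. Independently, each user-user pair is an edge with probability $p$, and each user-attribute pair with probability $q$. The graphs $G_1$ and $G_2$ independently keep each user-user edge with probability $\su$ and each user-attribute edge with probability $\sa$. A uniform permutation $\Pi^*$ relabels the users of $G_2$, giving $G_2'$. We observe $(G_1,G_2')$.

Write $s=\su$, and let $A$ and $B$ be the user-user adjacency matrices of $G_1$ and $G_2'$, with zero diagonals. Given $\Pi^*$, the pairs $(A_e,B_{\Pi^*(e)})$ are independent over the unordered user pairs $e$. We have $A_e\sim\Bern(ps)$, and
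\begin{equation}\label{eq:cond}
\P(B_{\Pi^*(e)}=1\mid A_e=1)=s,\qquad
\P(B_{\Pi^*(e)}=1\mid A_e=0)=p'\triangleq\frac{ps(1-s)}{1-ps}\le s .
\end{equation}

\emph{\textbf{Attribute information.}} A pair $(u,v)$, with $u$ a user of $G_1$ and $v$ a user of $G_2'$, is \emph{true} if $v=\Pi^*(u)$ and \emph{false} otherwise. Let $x_u,y_v\in\{0,1\}^m$ be their attribute vectors, and let $P_{XY}$ be the joint law of these vectors for a true pair. Define
\[
\iota(u,v)\triangleq\log\frac{P_{XY}(x_u,y_v)}{P_X(x_u)P_Y(y_v)},
\]
which is a sum of $m$ explicit terms. A false pair has $\E e^{\iota}=1$, and a true pair has $\E e^{-\iota}\le1$.

\emph{\textbf{Standing assumptions.}} Throughout, $p\in(0,1)$ and $a>0$ are constants, and
\begin{equation}\label{eq:A}
nps^2=(a+o(1))\log n,\qquad m\le n^{O(1)},\qquad
\frac{\iota(1,\Pi^*(1))}{\log n}\to\xi\ \text{ in distribution},
\end{equation}
where $\xi$ takes values in $[0,\infty]$. Otherwise $m$, $q$ and $\sa$ are arbitrary. The last condition always holds along a subsequence.

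\emph{\textbf{Algorithms and alignment.}} An algorithm is a sequence of randomized circuits, which may depend on the model parameters, and its running time is their size. We ignore the rounding of real numbers, since polynomially many bits suffice. An alignment algorithm outputs a permutation $\hat\pi$, and it \emph{aligns} $u$ if $\hat\pi(u)=\Pi^*(u)$. \emph{Exact alignment} means $\hat\pi=\Pi^*$.

\emph{\textbf{Planted dense subgraph.}} In $\PDS(N,K,\rho,p)$, a set $S\subset[N]$ of size $K$ is chosen uniformly. Independently, each pair inside $S$ is an edge with probability $\rho$, and every other pair with probability $p\rho$.

\begin{hypothesis}
For all constants $\gamma\in(0,1/8)$ and $c>0$, every algorithm that runs in time $2^{O(K)}$ on a sample of
$\PDS(\lfloor K^{1+\gamma}\rfloor,K,c\log K/K,p)$ outputs $S$ with probability $o(1)$.
\end{hypothesis}

Exhaustive search takes time $K^{(\gamma+o(1))K}$. We discuss the hypothesis in Section~\ref{sec:hyp}.

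\emph{\textbf{Other notation.}} Logarithms are natural, and w.h.p.\ means with probability $1-o(1)$. A \emph{matching} is a set of pairs $(u,v)$ in which no first coordinate and no second coordinate repeats. We identify a permutation with its set of pairs. For matchings $M$ and $M'$, let
\[
W_M(u,v)\triangleq\sum_{(w,z)\in M}A_{uw}B_{vz},\qquad
W(M',M)\triangleq\sum_{(u,v)\in M'}W_M(u,v).
\]
We write $o_\P(b_n)$ for a random quantity whose ratio to $b_n$ tends to zero in probability.

\section{Main results}

The map in~\eqref{eq:rec} is nondecreasing and left-continuous, so its iterates increase to its smallest fixed point. Define
\begin{align*}
\theta_-&\triangleq\min\{\theta\in[0,1]:\ \P(\xi+\kappa\theta>1)=\theta\},\\
\theta_+&\triangleq\inf\{\theta\in[0,1]:\ \P(\xi+\kappa\theta\ge1)<\theta\},
\end{align*}
with $\theta_+=1$ if the last set is empty.

\begin{theorem}[Achievability]\label{thm:ach}
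Assume~\eqref{eq:A}. For every $\epsilon>0$, the polynomial-time Algorithm \Grow{}, with parameters chosen as in~\eqref{eq:par}, aligns at least $(\theta_--\epsilon)n$ users w.h.p. If $\theta_-=1$, $a(1-\sqrt p)^2>1$, and $\epsilon$ is small enough, it achieves exact alignment w.h.p.
\end{theorem}

\begin{theorem}[Computational converse]\label{thm:conv}
Assume~\eqref{eq:A} and $\Hp$. For every $\epsilon>0$ and every algorithm running in time $2^{O(n)}$, the probability of aligning at least $(\theta_++\epsilon)n$ users is $o(1)$.
\end{theorem}

\begin{theorem}[Necessity of the hypothesis]\label{thm:nec}
Suppose $\Hp$ is false. Then there are parameters satisfying~\eqref{eq:A}, with the same $p$ and with $\theta_+=0$, for which an algorithm running in time $2^{O(n)}$ achieves exact alignment with probability not tending to zero. Consequently, $\Hp$ holds if and only if the conclusion of Theorem~\ref{thm:conv} holds for all parameters satisfying~\eqref{eq:A} with this $p$.
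\end{theorem}

The proofs are in Sections~\ref{sec:p1}, \ref{sec:p2} and~\ref{sec:p3}.

\begin{remark}[The bounds match]
Unless $\operatorname{ess\,sup}\xi=1$, we have $\theta_-=\theta_+$ for all but countably many $\kappa$. Indeed, $\theta_-\le\theta_+$ by monotonicity, and both vanish if $\operatorname{ess\,sup}\xi<1$. Suppose $\P(\xi>1)>0$, let $\kappa'>\kappa$, and put $\theta=\theta_-(\kappa')>0$. Every $\theta'\in(\theta,\theta\kappa'/\kappa)$ satisfies
$\P(\xi+\kappa\theta'\ge1)\le\P(\xi+\kappa'\theta>1)=\theta<\theta'$.
Hence $\theta_+(\kappa)\le\theta_-(\kappa')$, and the bounds agree wherever the monotone function $\theta_-(\cdot)$ is continuous.
\end{remark}

The feasible region has a closed form. With the conventions $1/0=\infty$ and $\sup\emptyset=0$, let
\[
\kappa_{\mathrm c}\triangleq\sup\left\{\frac{1-h}{\P(\xi>h)}:\ 0\le h<1,\ \P(\xi>h)<1\right\}.
\]

\begin{corollary}[Feasible region]\label{cor:region}
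Assume~\eqref{eq:A}.
\begin{enumerate}
\item If $\kappa>\kappa_{\mathrm c}$ and $\P(\xi>1)>0$, then for every $\epsilon>0$ a polynomial-time algorithm aligns $(1-\epsilon)n$ users w.h.p. If also $a(1-\sqrt p)^2>1$, a polynomial-time algorithm achieves exact alignment w.h.p.
\item If $\kappa<\kappa_{\mathrm c}$ and $\Hp$ holds, then every algorithm running in time $2^{O(n)}$ misaligns $\Omega(n)$ users w.h.p.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\theta_->0$. If $\theta_-<1$, then $h=1-\kappa\theta_-$ satisfies $\P(\xi>h)=\theta_-<1$ and so lies in $[0,1)$. This gives $\kappa\le\kappa_{\mathrm c}$, a contradiction. In the second case, some $h$ has $\P(\xi>h)<1$ and $h+\kappa\P(\xi>h)<1$. Every $\theta$ slightly larger than $\P(\xi>h)$ then satisfies $\P(\xi+\kappa\theta\ge1)\le\P(\xi>h)<\theta$, so $\theta_+<1$. Now apply Theorems~\ref{thm:ach} and~\ref{thm:conv}.
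\end{proof}

\subsection{Algorithm \Grow{}}
\begin{itemize}
\item \textbf{Input:} The pair $(G_1,G_2')$ and constants $h_1,\dots,h_T$, $\theta_0,\dots,\theta_T$ and $\eta>0$.
\item \textbf{Step 1: Grow the anchors.} Set $M_0=\emptyset$. In round $k=1,\dots,T$, \emph{accept} every pair $(u,v)$ with
\[
\iota(u,v)>h_k\log n\qquad\text{and}\qquad W_{M_{k-1}}(u,v)\ge(a\theta_{k-1}-\eta)\log n,
\]
and let $M_k$ be any maximal matching of accepted pairs. Extend $M_T$ to a permutation $\hat\pi$.
\item \textbf{Step 2: Refine.} This step is run only if $\theta_-=1$ and $a(1-\sqrt p)^2>1$. Repeat $\lfloor\log_2n\rfloor+1$ times: replace $\hat\pi$ by a permutation $\tau$ that maximizes $\sum_uW_{\hat\pi}(u,\tau(u))$.
\item \textbf{Output:} The permutation $\hat\pi$.
\end{itemize}

We choose the $h_k$ among the continuity points of the law of $\xi$, in such a way that
\begin{equation}\label{eq:par}
\theta_0=0,\qquad \theta_k=\P(\xi>h_k),\qquad h_k+\kappa\theta_{k-1}>1+2\eta\log\tfrac1p,\qquad \theta_T>\theta_--\epsilon .
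\end{equation}
To see that this is possible, take $h_k$ slightly above $1-\kappa\theta_{k-1}$. By right-continuity of $h\mapsto\P(\xi>h)$ and induction, $\theta_k$ can be made arbitrarily close to the $k$th iterate of~\eqref{eq:rec}. Then take $\eta$ small.

\begin{remark}[Complexity]
Step 1 uses $O(n^2m+n^3)$ arithmetic operations. Each repetition in Step 2 is a linear assignment problem, so Step 2 uses $O(n^3\log n)$.
\end{remark}

\subsection{Reduction \Embed{}}\label{sec:embed}
The following procedure is one trial of the reduction behind Theorem~\ref{thm:conv}.
\begin{itemize}
\item \textbf{Input:} A graph $H$ on $[N]$, an integer $K<n$, and an alignment algorithm.
\item \textbf{Step 1: Generate side information.} Choose a uniform matching $M$ of size $n-K$, whose pairs we call anchors. Let $U_1$ and $U_2$ be the sets of remaining users in the two graphs. Generate the attributes of the anchors and the edges among them as in the model, treating $M$ as true.

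The \emph{record} of a user in $U_1$ or $U_2$ consists of its attribute vector and its edges to the anchors, indexed by $M$. Generate all $2K$ records independently from their marginal law. Let $Z$ denote all the attributes and edges generated in this step. For $(u,v)\in U_1\times U_2$, let $L(u,v)$ be the probability of their two records for a true pair, divided by the product of the marginal probabilities. Put $\Sigma_u=\sum_{v\in U_2}L(u,v)$.
\item \textbf{Step 2: Label the vertices.} Independently, give each $i\in[N]$ the label $\phi(i)=(u,v)\in U_1\times U_2$ with probability
\begin{equation}\label{eq:label}
\frac{L(u,v)}{K(K+\Sigma_u)},
\end{equation}
and no label with the remaining probability. A pair $t=\{i,i'\}$ is \emph{valid} if its vertices have labels $(u,v)$ and $(u',v')$ with $u\ne u'$ and $v\ne v'$. In that case put $e(t)=\{u,u'\}$ and $f(t)=\{v,v'\}$.
\item \textbf{Step 3: Generate the remaining edges.} Obtain $H'$ from $H$ by flipping each pair independently with probability $N^{-2}$.

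For each pair $e\subset U_1$, set $A_e=1$ if some valid $t$ has $e(t)=e$ and $H'_t=1$. Otherwise draw $A_e\sim\Bern(ps)$. Call a valid $t$ \emph{active} if $A_{e(t)}=1$. Call an active $t$ \emph{sole} if no other active pair has the same $f(t)$.

For each pair $f\subset U_2$, set $B_f=H'_t$ if $f=f(t)$ for a sole $t$. Otherwise draw $B_f\sim\Bern(p')$.
\item \textbf{Output:} Run the alignment algorithm on the resulting graphs to get $\hat\pi$. Output the set $D$ of vertices whose label belongs to $\hat\pi$ and is carried by no other vertex. Note that $|D|\le K$.
\end{itemize}

\section{Discussion}

\subsection{Comparison to the information-theoretic limits}
The following result ignores the attributes.

\begin{theorem}[Theorems 2 and 4 in~\cite{WXY}]\label{thm:it}
Let $p$ be fixed and $nps^2=(a+o(1))\log n$. If $\kappa>2$, a permutation maximizing the number of common user-user edges aligns $n-o_\P(n)$ users. If $a(1-\sqrt p)^2>1$, then w.h.p.\ this maximizer is $\Pi^*$.
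\end{theorem}

Under $\Hp$, Corollary~\ref{cor:region} therefore gives an information--computation gap whenever $2<\kappa<\kappa_{\mathrm c}$. We evaluate it for sparse attributes of the kind studied in~\cite{WZWW}. Let $q=o(1)$ and $mq=o(\log n)$, and fix $\sa\in(0,1)$. An attribute contributes $\log\frac1q$ to $\iota$ if both users have it, $O(1)$ if one does, and $O(q)$ if neither does. For a true pair we thus have
\[
\iota=J\log\tfrac1q+o_\P(\log n),\qquad J\sim\Bin(m,q\sa^2).
\]
\begin{itemize}
\item Suppose $q=n^{-o(1)}$ and $mq\sa^2\log\frac1q=(\xi_0+o(1))\log n$ with $\xi_0>0$. Then $\xi=\xi_0$. If $\xi_0>1$, then $\theta_-=1$. If $\xi_0<1$, then $\theta_+=0$ for every constant $a$. So, under $\Hp$, the user-user edges do not lower the amount of attribute information that efficient algorithms need.
\item Suppose $q=n^{-\sigma}$ and $mq\sa^2\to\mu$, with constants $\sigma,\mu>0$. Then $\xi/\sigma$ is Poisson with mean $\mu$, and
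\[
\kappa_{\mathrm c}=\max_{j\in\{0,1,2,\dots\}}\ \frac{1-\sigma j}{\P(\mathrm{Poisson}(\mu)>j)} .
\]
Here the two sources of information do trade off. The example in the introduction is the case $\sigma=0.6$, $\mu=1/2$, where the maximum is attained at $j=1$.
\end{itemize}

\subsection{Specialization to seeded graph alignment}
In the seeded \er{} model there are $\nu$ vertices, and the correspondence of $m=\lfloor\alpha\nu\rfloor$ uniformly chosen ones is revealed. As in~\cite{WZWW}, we regard the seeds as attributes with $q=p$ and $\sa=s$. The edges among the seeds are independent of everything else, so an algorithm can discard them or simulate them.

\begin{corollary}
Fix $\alpha,p\in(0,1)$, and suppose that
\[
\frac{\alpha\nu ps^2\left(\log\frac1p-1+p\right)}{\log\nu}\to\xi_0\in(0,\infty).
\]
If $\xi_0>1$, then for every $\epsilon>0$ a polynomial-time algorithm aligns all but $\epsilon\nu$ vertices w.h.p. If $\xi_0<1$ and $\Hp$ holds, every algorithm running in time $2^{O(\nu)}$ aligns only $o_\P(\nu)$ unseeded vertices.
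\end{corollary}
\begin{proof}
Lemma~\ref{lem:mgf} below gives $\xi=\xi_0$. Apply Theorems~\ref{thm:ach} and~\ref{thm:conv} with $n=\nu-m$.
\end{proof}

Under $\Hp$, efficient algorithms thus need a linear number of seeds in this regime, even when the information-theoretic problem needs none.

\subsection{Evidence for the hypothesis}\label{sec:hyp}
For the instances in $\Hp$, the signal-to-noise ratio $K^2(\rho-p\rho)^2/(Np\rho)$ is $\Theta(K^{-\gamma}\log K)$. With polynomial time in place of $2^{O(K)}$, the hypothesis is therefore a case of the PDS recovery conjecture~\cite{CX}, \cite[Conjecture 2]{BJ}. Sohn and Wein~\cite{SW} prove low-degree lower bounds for PDS with an i.i.d.\ prior, which at these parameters reach degree of order $K/\log K$. This supports near-exponential hardness but does not resolve logarithmic factors in the exponent.

For local search, the full scale $K^{\Omega(K)}$ can be proved by the free-energy-well argument of~\cite{BWZ,GZ}.

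\begin{proposition}
Consider an instance from $\Hp$ and a constant $\beta\ge0$. Let $\mu(D)$ be the distribution on $K$-subsets of $[N]$ proportional to $\exp(\beta\cdot\#\{\text{edges inside }D\})$. For some constant $\delta>0$, w.h.p.
\[
\mu\{\delta K\le|D\cap S|\le2\delta K\}\le 2K^{-\gamma\delta K/4}\,\mu\{|D\cap S|<\delta K\}.
\]
\end{proposition}
\begin{proof}
Write the graph as the union of an \er{} graph of density $p\rho$, independent of $S$, and extra edges inside $S$ of density at most $\rho$. Let $\mu_0$ be the analogue of $\mu$ for the first graph. By independence, $\E\mu_0\{|D\cap S|\ge\delta K\}\le2^K(K/N)^{\delta K}$, so this mass is at most $K^{-\gamma\delta K/2}$ w.h.p. By a Chernoff bound and a union bound over $2^K$ sets, w.h.p.\ no subset of $S$ of size at most $2\delta K$ spans more than $4\delta^2cK\log K$ extra edges. The ratio of the two masses is then at most $2K^{(4\beta c\delta-\gamma/2)\delta K}$. Take $\delta$ small.
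\end{proof}

Hence a Markov chain with stationary law $\mu$ that swaps one vertex per step, started from $\mu$ conditioned on $|D\cap S|<\delta K$, needs $K^{\Omega(K)}$ steps w.h.p.\ to reach $S$.

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:p1}
By symmetry, assume $\Pi^*=\id$. The anchors depend on the edges that later rounds use. We control this dependence with the following uniform bounds. All lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:sparse}
For every $\zeta>0$ there is $\delta>0$ such that, w.h.p., all matchings $M,M'$ with $\min(|M|,|M'|)\le\delta n$ satisfy
$W(M',M)\le\zeta\max(|M|,|M'|)\log n$.
\end{lemma}

\begin{lemma}\label{lem:gap}
If $a(1-\sqrt p)^2>1$, there is $g>0$ such that, w.h.p., for every $j$ and every permutation $\tau$ that moves exactly $j$ users,
\[
\sum_u\big[W_\id(u,\tau(u))-W_\id(u,u)\big]\le-gj\log n .
\]
\end{lemma}

\emph{\textbf{Step 1.}} Let $M_0^*=\emptyset$ and $M_k^*=\{(u,u):\iota(u,u)>h_k\log n\}$. These sets depend only on the attributes, and $|M_k^*|=\theta_kn+o_\P(n)$. We show by induction that $|M_k\triangle M_k^*|=o_\P(n)$. For $k=T$ this proves the first claim of the theorem.

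Write $\theta=\theta_{k-1}$ and $W^*=W_{M^*_{k-1}}$. We work on the attribute event that $|M^*_{k-1}|=(\theta+o(1))n$, which holds w.h.p.\ for a suitable $o(1)$. Given the attributes, $W^*(u,v)$ is binomial with $(\theta+o(1))n$ trials. Its success probability is $ps^2$ if $u=v$ and $p^2s^2$ otherwise. For $u\ne v$, Markov's inequality applied to $p^{-W^*(u,v)}$ gives
\begin{equation}\label{eq:tail}
\P\big(W^*(u,v)\ge(a\theta-2\eta)\log n\mid\text{attributes}\big)\le n^{-\kappa\theta+2\eta\log(1/p)+o(1)}.
\end{equation}
Also $\P(\iota(u,v)>h_k\log n)\le n^{-h_k}$. By~\eqref{eq:par}, only $o_\P(n)$ false pairs satisfy both inequalities. Every other accepted false pair has $W_{M_{k-1}\setminus M^*_{k-1}}(u,v)\ge\eta\log n$. Lemma~\ref{lem:sparse} and the induction hypothesis give $W(M_k,M_{k-1}\setminus M^*_{k-1})=o_\P(n\log n)$. Hence $M_k$ contains $o_\P(n)$ false pairs.

By Chebyshev's inequality, all but $o_\P(n)$ users have $W^*(u,u)\ge(a\theta-\eta/2)\log n$. Lemma~\ref{lem:sparse} gives $W(\id,M^*_{k-1}\setminus M_{k-1})=o_\P(n\log n)$, so all but $o_\P(n)$ pairs of $M_k^*$ are accepted. By maximality, an accepted true pair outside $M_k$ shares a user with a false pair of $M_k$. There are thus $o_\P(n)$ such pairs. Every accepted true pair lies in $M_k^*$, and the induction is complete.

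\emph{\textbf{Step 2.}} Take $g$ from Lemma~\ref{lem:gap}, take $\delta$ from Lemma~\ref{lem:sparse} with $\zeta=g/4$, and let $\epsilon\le\delta$. Suppose the current $\hat\pi$ is wrong on a set $F$ with $|F|\le\delta n$, and its replacement $\tau$ is wrong on a set $J$. Since $\tau$ scores at least as well as the identity,
\begin{align*}
0&\le\sum_{u\in J}\big[W_{\hat\pi}(u,\tau(u))-W_{\hat\pi}(u,u)\big]\\
&\le\sum_{u\in J}\big[W_\id(u,\tau(u))-W_\id(u,u)\big]+W(\tau|_J,\hat\pi|_F)+W(\id|_J,\id|_F)\\
&\le g\log n\,\big(-|J|+\tfrac12\max(|J|,|F|)\big).
\end{align*}
Therefore $|J|\le|F|/2$. After $\lfloor\log_2n\rfloor+1$ repetitions no error remains. \qed

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:p2}
Suppose that an algorithm running in time $2^{O(n)}$ aligns $(\theta_++\epsilon)n$ users with probability at least $\beta>0$ for infinitely many $n$. We restrict attention to these $n$. Necessarily $\theta_++\epsilon\le1$. By the definition of $\theta_+$, we can choose $\theta\in(0,\theta_++\epsilon/2)$ and then $\gamma\in(0,1/8)$ such that
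\begin{equation}\label{eq:h}
\P(\xi\ge h)<\theta,\qquad\text{where } h\triangleq1-\kappa\theta-3\gamma .
\end{equation}
Put $K=n-\lceil\theta n\rceil$ and $N=\lfloor K^{1+\gamma}\rfloor$. Let $H_0\sim\PDS(N,K,c\log K/K,p)$, where $c$ is a large constant. Keeping each edge independently with probability $ps^2K/(c\log K)\le1$ gives
\[
H\sim\PDS(N,K,ps^2,p)
\]
with the same planted set $S$. We will recover $S$ by running \Embed{} many times on $H$.

Let $\R$ be the joint law of $(S,M,Z,\phi,H,H',A,B)$ in one trial. From here on, $A$ and $B$ denote the edges inside $U_1$ and $U_2$. We compare $\R$ with an ideal law $\Q$ on the same variables, under which the two graphs come from the model.

\emph{\textbf{The ideal experiment.}} Let $\mathcal{A}$ be the event that at most $n-K$ true pairs have $\iota>h\log n$. By~\eqref{eq:h} and the law of large numbers, $\P(\mathcal{A})=1-o(1)$. The law $\Q$ is generated as follows.
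\begin{enumerate}
\item Draw $(\Pi^*,G_1,G_2')$ from the model conditioned on $\mathcal{A}$. Let $M$ consist of the $n-K$ true pairs with the largest $\iota$, breaking ties by index. This determines $U_1,U_2,Z,A,B$. Every $u\in U_1$ has $\iota(u,\Pi^*(u))\le h\log n$.
\item Draw $S$ uniformly. Label $S$ by a uniform bijection onto the true pairs in $U_1\times U_2$. Label the other vertices independently according to~\eqref{eq:label}.
\item Define valid, active and sole pairs as in \Embed{}. Put $b_t=s$ if $t\subset S$ and $b_t=p'$ otherwise. With fresh randomness for each Bernoulli variable, set
\begin{equation}\label{eq:Hprime}
H'_t=\begin{cases}
B_{f(t)}&\text{if $t$ is sole},\\
\Bern(b_t)&\text{if $t$ is active but not sole},\\
0&\text{if $t$ is valid but not active},\\
\Bern(p^2s^2)&\text{if $t$ is not valid}.
\end{cases}
\end{equation}
\item Draw $H$ from $H'$ as in the next lemma.
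\end{enumerate}

Let $r_e$ be the number of valid $t$ with $e(t)=e$.

\begin{lemma}\label{lem:couple}
Fix $\Pi^*$, $U_1$, $U_2=\Pi^*(U_1)$, $S$, and any labelling $\phi$ that maps $S$ bijectively onto the true pairs in $U_1\times U_2$. Draw $(A,B)$ from the model and $H'$ from~\eqref{eq:Hprime}.
\begin{enumerate}
\item Given $A$, the variables $H'_t$ for active $t$ are independent with laws $\Bern(b_t)$.
\item Using only $H'$, $S$, $\phi$ and fresh randomness, one can draw a graph $H$ that has the law $\PDS(N,K,ps^2,p)$ with planted set $S$ and satisfies $\E|H\triangle H'|=O(s^3\sum_er_e^2)$.
\end{enumerate}
\end{lemma}

In particular, $(S,H)$ has the same law under $\Q$ and $\R$. Call $u\in U_1$ \emph{duplicated} if a vertex outside $S$ has the label $(u,\Pi^*(u))$. The next lemma is the core of the proof.

\begin{lemma}\label{lem:kl}
Under $\Q$, the expected number of duplicated users is at most $n^{1-\Omega(1)}$. Moreover, $\DKL(\Q\|\R)\le Cn$ for a constant $C$.
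\end{lemma}

\begin{lemma}\label{lem:boost}
For every $\epsilon'\in(0,1)$ and every sufficiently large constant $c$, there is a deterministic procedure with the following properties. It takes $H_0$ and a list of sets of size at most $K$, and spends time $2^{O(K)}$ per set. W.h.p.\ over $(S,H_0)$, it outputs $S$ for every list that contains a set $D$ with $|D\cap S|\ge\epsilon'K$.
\end{lemma}

\emph{\textbf{Completing the proof.}} Append the output $D$ of \Embed{} to both experiments. It is produced by the same rule in both, so the divergence does not change. Under $\Q$, every aligned user of $U_1$ that is not duplicated contributes a vertex to $D\cap S$. Let $\mathcal{E}=\{|D\cap S|\ge\epsilon K/3\}$. Since $\theta<\theta_++\epsilon/2$, Lemma~\ref{lem:kl} gives $\Q(\mathcal{E})\ge\beta-o(1)\ge\beta/2$.

It follows that $\Q(\mathcal{E}\mid S,H)\ge\beta/4$ with probability at least $\beta/4$ over $(S,H)$. By the chain rule and Markov's inequality, the divergence between $\Q(\cdot\mid S,H)$ and $\R(\cdot\mid S,H)$ exceeds $8Cn/\beta$ with probability at most $\beta/8$. For any two laws $Q$ and $R$, data processing gives
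\[
Q(\mathcal{E})\log\frac1{R(\mathcal{E})}\le\DKL(Q\|R)+\log2 .
\]
Hence, for a constant $C'$, with probability at least $\beta/8$ over $(S,H)$ we have
\[
\R(\mathcal{E}\mid S,H)\ge e^{-C'n}.
\]
Run $\lceil ne^{C'n}\rceil$ independent trials of \Embed{} on the same $H$, and pass their outputs to the procedure of Lemma~\ref{lem:boost} with $\epsilon'=\epsilon/3$. The total time is $2^{O(n)}=2^{O(K)}$. For infinitely many $K$, the result is $S$ with probability at least $\beta/8-o(1)$. This contradicts $\Hp$. \qed

\section{Proof of Theorem~\ref{thm:nec}}\label{sec:p3}
Suppose that, for some $\gamma<1/8$ and $c$, a PDS algorithm running in time $2^{O(K)}$ succeeds with probability at least $\beta>0$ for infinitely many $K$. Deleting edges at random lowers $c$, so we may assume $c(1-\sqrt p)^2>1$. Take
\[
n=K,\qquad ps^2=\frac{c\log n}{n},\qquad q=\tfrac12,\qquad \sa=1,\qquad m=\lceil(1-\gamma)\log_2n\rceil+2 .
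\]
A true pair has $\iota=m\log2$. Thus $\xi=1-\gamma$ and $\theta_+=0$.

Group the users into classes by their attribute vectors. A class has expected size between $n^\gamma/8$ and $n^\gamma/4$, so w.h.p.\ all classes have size at most $n^\gamma/2$. Condition on this event. There are then at most $N=\lfloor n^{1+\gamma}\rfloor$ pairs $(u,v)$ with $x_u=y_v$, and they include all true pairs. Assign these pairs as labels to vertices of $[N]$ by a uniform injection. The set $S$ of vertices labelled by true pairs is a uniform $n$-subset.

From the observed graphs, compute the graph $H''$ with $H''_t=A_{e(t)}B_{f(t)}$ for valid $t$, and $H''_t\sim\Bern(p^2s^2)$ otherwise. For the analysis, let $H'$ and $H$ be as in Lemma~\ref{lem:couple} with $U_1=U_2=[n]$, using the same bits as $H''$ on pairs that are not valid. Since $r_e\le n^{2\gamma}$, we have $\E|H\triangle H'|=O(n^{2+4\gamma}s^3)$.

The graphs $H'$ and $H''$ can differ only at an active $t$ for which another active $t'$ has $f(t')=f(t)$. Given $A$, they differ there with probability at most $2s$. There are at most $n^{2+4\gamma}$ choices of $(t,t')$ with $f(t)=f(t')$. If $e(t)\ne e(t')$, both are active with probability $(ps)^2$. If $e(t)=e(t')$, then, since labels are distinct, all four users involved have the same attribute vector. There are at most $n^{1+3\gamma}$ such $t$, each active with probability $ps$. Altogether,
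\[
\E|H\triangle H''|=O\big(n^{2+4\gamma}s^3+n^{1+3\gamma}s^2\big)=o(n/\log n).
\]

Run the PDS algorithm on each of the $2^{O(n)}$ graphs that differ from $H''$ in at most $n/\log n$ pairs. W.h.p.\ one of them is $H$. So, for infinitely many $n$, one of the outputs is $S$ with probability at least $\beta-o(1)$. Among the outputs whose labels form a permutation, return the permutation with the most common user-user edges. By Theorem~\ref{thm:it}, this is $\Pi^*$ with probability at least $\beta-o(1)$. \qed

\section{Proof of Lemmas}\label{sec:lemmas}
We first compute the information carried by the edges to a set of anchors.

\begin{lemma}\label{lem:mgf}
Consider $r$ independent copies of the pair $(A_e,B_{\Pi^*(e)})$, where $rps^2=(b+o(1))\log n$ for a constant $b$. Let $\Lambda$ be their joint probability divided by the product of their marginal probabilities. For every fixed real $\lambda$,
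\[
\E\Lambda^\lambda=n^{b(p^{-\lambda}-1-\lambda(1-p))+o(1)} .
\]
Consequently, $\log\Lambda/\log n\to b(\log\frac1p-1+p)$ in probability.
\end{lemma}
\begin{proof}
For one copy, the ratio equals $1/p$ at $(1,1)$. It equals $1-(1-p)s+O(s^2)$ at $(1,0)$ and $(0,1)$, and $1+p(1-p)s^2+O(s^3)$ at $(0,0)$. These outcomes have probabilities $ps^2$, $ps(1-s)$ each, and $1-O(s)$. The $\lambda$th moment is therefore $1+ps^2(p^{-\lambda}-1-\lambda(1-p))+O(s^3)$. Raise this to the power $r$. The last claim follows from Markov's inequality with small $\lambda$ of either sign.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}
Fix $M,M'$ and put $j=\max(|M|,|M'|)$. The sum $W(M',M)$ has at most $\delta nj$ terms $A_{uw}B_{vz}$, each of mean at most $ps^2$. A term depends on the independent variables $(A_e,B_e)$ only at $e=\{u,w\}$ and $e=\{v,z\}$. Each $e$ occurs in at most four terms, so each term shares a variable with at most six others. Greedy coloring splits the terms into seven classes of independent terms.

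Each class has total mean at most $2a\delta j\log n$. By the Chernoff bound,
\[
\P\big(W(M',M)>\zeta j\log n\big)\le7\left(\frac{14ea\delta}{\zeta}\right)^{\zeta j\log n/7}\le7n^{-6j}
\]
if $\delta$ is small. There are at most $(n^2+1)^{2j}\le n^{5j}$ choices of $(M,M')$. Summing over $j\ge1$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}
The inequality $\log\frac1p-1+p\ge2(1-\sqrt p)^2$ gives $\kappa>2$. Choose $g,\delta>0$ such that
\[
(1-\delta)a(1-\sqrt p)^2-g\log\tfrac1p>1,\qquad \kappa-3g\log\tfrac1p>2,
\]
and such that Lemma~\ref{lem:sparse} holds with $\zeta=g$. Let $J$ be the set of $j$ users moved by $\tau$.

\emph{Case $j\le\delta n$.} For $w\notin J$, let $X_w=\sum_{u\in J}A_{uw}(B_{\tau(u)w}-B_{uw})$. These variables are independent. We use the cycle bound of~\cite{CK,CMK}. Let $(p_{xy})$ be the law of $(A_e,B_e)$, let $\Gamma$ be the $2\times2$ matrix $(\sqrt{p_{xy}})$, and put
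\[
\lambda=\tfrac12\log\frac{p_{00}p_{11}}{p_{01}p_{10}}=\tfrac12\log\tfrac1p+o(1),\qquad
\psi=(\det\Gamma)^2=(1+o(1))ps^2(1-\sqrt p)^2 .
\]
The matrix $\Gamma\Gamma^\top$ is positive semidefinite, with trace $1$ and determinant $\psi$. All cycles of $\tau$ in $J$ have length $\ell\ge2$, so
\[
\E e^{\lambda X_w}=\sum_{x,y\in\{0,1\}^J}\prod_{u\in J}\sqrt{p_{x_uy_u}p_{x_uy_{\tau(u)}}}
=\prod_{\text{cycles}}\operatorname{tr}\big((\Gamma\Gamma^\top)^\ell\big)\le(1-2\psi)^{j/2}\le e^{-j\psi}.
\]
Hence
\[
\P\Big(\sum_{w\notin J}X_w\ge-2gj\log n\Big)\le e^{2\lambda gj\log n-(1-\delta)nj\psi}\le n^{-(1+\Omega(1))j}.
\]
A union bound over the at most $n^j$ permutations that move $j$ users excludes all these events w.h.p. The terms with $w\in J$ add at most $W(\tau|_J,\id|_J)\le gj\log n$, which gives the claim.

\emph{Case $j>\delta n$.} As in~\eqref{eq:tail}, a false pair has $W_\id(u,v)\ge(a-3g)\log n$ with probability at most $n^{-\kappa+3g\log(1/p)+o(1)}=o(n^{-2})$. So w.h.p.\ no false pair does. All but $o_\P(n)$ users have $W_\id(u,u)\ge(a-g)\log n$. The sum in the lemma is thus at most $-2gj\log n+o_\P(n\log n)$, uniformly in $\tau$. This is at most $-gj\log n$ w.h.p. \qed

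\subsection{Proof of Lemma~\ref{lem:couple}}
For each pair $f\subset U_2$, exactly one $t_f\subset S$ has $f(t_f)=f$, and $e(t_f)$ is the preimage of $f$ under $\Pi^*$. By~\eqref{eq:cond}, given $A$, the $B_f$ are independent. The law of $B_f$ is $\Bern(s)$ if $t_f$ is active and $\Bern(p')$ otherwise.

Let $t$ be sole and put $f=f(t)$. If $t\subset S$, then $t_f=t$ is active. If $t\not\subset S$, then $t_f$ is not active. In both cases $B_f\sim\Bern(b_t)$. Distinct sole pairs use distinct $f$, and the other active pairs use fresh bits. This proves the first claim.

It follows that the sets $X'_e=\{t\text{ valid}:e(t)=e,\ H'_t=1\}$ are independent over $e$. Let $X_e$ be the corresponding set for a PDS graph with planted set $S$. For a valid $t$ with $e(t)=e$,
\[
\P(t\in X'_e)=ps\,b_t=\P(t\in X_e)+O(s^3).
\]
Two given pairs both lie in $X'_e$ with probability at most $s^3$, and the same holds for $X_e$. Therefore each of
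\[
\sum_t\big|\P(X_e=\{t\})-\P(X'_e=\{t\})\big|,\qquad \E\big[|X_e|;|X_e|\ge2\big],\qquad \E\big[|X'_e|;|X'_e|\ge2\big]
\]
is $O(r_e^2s^3)$. Draw $X_e$ from $X'_e$ by a maximal coupling, independently over $e$. Then
\[
\E|X_e\triangle X'_e|\le\E\big[|X_e|+|X'_e|;\,X_e\ne X'_e\big],
\]
which is at most the sum of the three quantities above. Pairs that are not valid are never inside $S$, so they already have the PDS law, and we set $H_t=H'_t$ for them. \qed

\subsection{Proof of Lemma~\ref{lem:kl}}
All expectations are under $\Q$. Write $L_u=L(u,\Pi^*(u))$ for $u\in U_1$.

\emph{Likelihood ratios.} We have $L(u,v)=e^{\iota(u,v)}\Lambda(u,v)$, where $\Lambda(u,v)$ is the likelihood ratio of the edges to the anchors. Both $\mathcal{A}$ and $M$ are functions of $\Pi^*$ and the attributes. Given these, the user-user edges still follow the model.

Apply Lemma~\ref{lem:mgf} with $b=\theta a$. Its exponent is $\lambda\kappa\theta+O(\lambda^2)$ as $\lambda\to0$. So for a small constant $\lambda\in(0,1)$, all large $n$, and every $u\in U_1$,
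\begin{equation}\label{eq:moment}
\E\big[L_u^\lambda\mid\Pi^*,\text{attributes}\big]\le n^{\lambda(h+\kappa\theta+\gamma)}=n^{\lambda(1-2\gamma)} .
\end{equation}
For a false pair in $U_1\times U_2$, the conditional mean of $\Lambda(u,v)$ is $1$. Summing $e^{\iota}$ over all false pairs and using $\P(\mathcal{A})\ge1/2$, we get
\begin{equation}\label{eq:false}
\E\sum_{u\in U_1}(\Sigma_u-L_u)\le2n^2 .
\end{equation}

\emph{Duplicates.} By~\eqref{eq:label}, given $(\Pi^*,M,Z)$, the user $u$ is duplicated with probability at most $\min(1,NL_u/K^2)\le(NL_u/K^2)^\lambda$. By~\eqref{eq:moment}, the number $\Delta$ of duplicated users satisfies $\E\Delta=O(n^{1-\gamma\lambda})$. This is the first claim.

\emph{Number of pairs over each $e$.} Let $d_u$ count the vertices whose label has first coordinate $u$. Given $(\Pi^*,M,Z)$, it is stochastically dominated by $1+\Bin(N,1/K)$, whose fourth moment is $O(n^{4\gamma})$. Since $r_{\{u,u'\}}\le d_ud_{u'}$, the Cauchy--Schwarz inequality and $\gamma<1/8$ give
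\begin{equation}\label{eq:r}
s^3\,\E\sum_er_e^2=O(n^{2+4\gamma}s^3)=O\big(n^{1/2+4\gamma}\log^{3/2}n\big)=o(n/\log n).
\end{equation}

We now apply the chain rule for divergence in the order $(S,M,Z,\phi)$, $H$, $H'$, $A$, $B$. We use the bound $\DKL(\Bern(x)\|\Bern(y))\le(x-y)^2/(y(1-y))$.

\emph{1) Side information and labels.} Under $\Q$, the triple $(S,M,\phi)$ determines $\Pi^*$. Given $\Pi^*$, the probability of $Z$ in the unconditioned model is $\R(Z\mid M)\prod_{u\in U_1}L_u$. The factors for $S$ and for the labels outside $S$ are the same in the two experiments. Omitting those factors, the probability of an outcome $(S,M,Z,\phi)$ in the support of $\Q$ is at most
\[
\frac{2}{n!}\cdot\R(Z\mid M)\prod_{u\in U_1}L_u\cdot\frac1{K!}
\]
under $\Q$, and it equals
\[
\frac1{\binom nK^2(n-K)!}\cdot\R(Z\mid M)\prod_{u\in U_1}\frac{L_u}{K(K+\Sigma_u)}
\]
under $\R$. The likelihood ratios $L_u$ cancel. Using $K!\ge(K/e)^K$, the quotient is at most
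\[
2\binom nK\frac{K^{2K}}{(K!)^2}\prod_{u\in U_1}\Big(1+\frac{\Sigma_u}K\Big)\le2^{n+1}e^{2K}\prod_{u\in U_1}\Big(1+\frac{\Sigma_u}K\Big).
\]
Since $\log(1+x+y)\le x^\lambda/\lambda+y$ for $x,y\ge0$,
\[
\log\Big(1+\frac{\Sigma_u}{K}\Big)\le\frac1\lambda\Big(\frac{L_u}{K}\Big)^\lambda+\frac{\Sigma_u-L_u}{K}.
\]
By~\eqref{eq:moment} and~\eqref{eq:false}, this term of the chain rule is $O(n)$.

\emph{2) The graph $H$.} By Lemma~\ref{lem:couple}, its conditional law is the same in both experiments. The contribution is zero.

\emph{3) The graph $H'$.} Conditional probabilities under $\Q$ are at most $1$. So the contribution is at most
\[
\E\log\frac1{\R(H'\mid H)}\le2\log N\cdot\E|H\triangle H'|+1=o(n),
\]
by Lemma~\ref{lem:couple} and~\eqref{eq:r}.

\emph{4) The edges $A$.} Under $\Q$, the graph $H$ is conditionally independent of $(A,B)$ given $H'$ and $(S,M,Z,\phi)$. By the first part of Lemma~\ref{lem:couple}, the pairs $(A_e,X'_e)$ are independent over $e$, where $X'_e$ is as in the proof of that lemma. If $X'_e\ne\emptyset$, then $A_e=1$ in both experiments. If $X'_e=\emptyset$, then $A_e\sim\Bern(ps)$ under $\R$, while
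\[
\Q(A_e=1\mid X'_e=\emptyset)=\frac{ps\,w_e}{1-ps+ps\,w_e},\qquad w_e=\prod_{t:\,e(t)=e}(1-b_t)\in[1-r_es,\,1].
\]
This probability is within $ps\cdot r_es$ of $ps$. The contribution of $e$ is therefore $O(r_e^2s^3)$, and the total is $o(n)$ by~\eqref{eq:r}.

\emph{5) The edges $B$.} If $f=f(t)$ for a sole $t$, then $B_f=H'_t$ in both experiments. Under $\Q$, given $A$, the other $B_f$ are independent of each other and of $H'$. Their law is $\Bern(p')$, as under $\R$, unless the pair $t_f\subset S$ with $f(t_f)=f$ is active but not sole. Each such $f$ contributes $\DKL(\Bern(s)\|\Bern(p'))=O(s)$.

For such an $f$, there is an active $t\ne t_f$ with $f(t)=f$. Write $e(t_f)=\{u,u'\}$. There are three possibilities.
\begin{itemize}
\item $e(t)\ne e(t_f)$. There are at most $N^2$ choices of $t$ over all $f$, and $t$ and $t_f$ are both active with probability $(ps)^2$.
\item $t$ has the same two labels as $t_f$. Then $u$ or $u'$ is duplicated. This leaves at most $K\Delta$ choices of $f$, and $t_f$ is active with probability $ps$.
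\item $t$ has the labels $(u,\Pi^*(u'))$ and $(u',\Pi^*(u))$. Either label determines $f$. This leaves at most $N$ choices of $f$, and $t_f$ is active with probability $ps$.
\end{itemize}
The total contribution is $O(N^2s^3+Ks^2\,\E\Delta+Ns^2)=o(n)$.

Adding the five terms gives $\DKL(\Q\|\R)=O(n)$. \qed

\subsection{Proof of Lemma~\ref{lem:boost}}
Let $\rho=c\log K/K$ and $j_0=\lceil K/\log K\rceil$. For a set $U$ of size $\lceil\epsilon'K\rceil$, let $\hat S(U)$ consist of $U$ and all other vertices with at least $\frac{1+p}2\rho|U|$ neighbors in $U$.

The procedure enumerates every such subset $U$ of every listed set, and every $K$-set that differs from $\hat S(U)$ in at most $j_0$ vertices. It returns the enumerated $K$-set that spans the most edges of $H_0$. There are at most $2^K(N+1)^{j_0}=2^{O(K)}$ candidates per listed set.

Fix $U\subset S$. The vertices outside $U$ are misclassified by $\hat S(U)$ independently. If $c$ is large, each is misclassified with probability at most $K^{-3}$, by the Chernoff bound. Since $N\le K^2$, the probability of $j_0$ or more errors is at most $(NK^{-3})^{j_0}\le e^{-K}$. A union bound over the at most $2^K$ sets $U\subset S$ shows that, w.h.p., $S$ is enumerated for every list as in the lemma.

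It remains to show that $S$ is w.h.p.\ the unique densest $K$-set. Let $S'$ be a $K$-set with $|S'\setminus S|=j\ge1$. Its edge count minus that of $S$ is a difference $\Bin(r,p\rho)-\Bin(r,\rho)$ of independent variables, where $r=\binom K2-\binom{K-j}2\ge j(K-1)/2$. The Chernoff bound with parameter $\frac12\log\frac1p$ shows that this difference is nonnegative with probability at most
\[
\exp\big(-r\rho(1-\sqrt p)^2\big)\le K^{-4j}
\]
for large $c$. There are at most $(KN)^j\le K^{3j}$ such sets $S'$. Summing over $j$ completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{ZWWW} N. Zhang, Z. Wang, W. Wang, and L. Wang, ``Attributed graph alignment,'' arXiv:2102.00665.
\bibitem{CK} D. Cullina and N. Kiyavash, ``Improved achievability and converse bounds for Erd\H{o}s--R\'enyi graph matching,'' in \emph{Proc. ACM SIGMETRICS}, 2016.
\bibitem{WXY} Y. Wu, J. Xu, and S. H. Yu, ``Settling the sharp reconstruction thresholds of random graph matching,'' \emph{IEEE Trans. Inf. Theory}, 2022. arXiv:2102.00082.
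\bibitem{HTY} D. Huang, C. Tian, and P. Yang, ``Attributed network alignment: Statistical limits and efficient algorithm,'' arXiv:2604.04365.
\bibitem{YG} M. H. Ahmad Yarandi and L. Ganassali, ``Sharp statistical thresholds for attributed Gaussian graph matching,'' arXiv:2603.23305.
\bibitem{MWXY} C. Mao, Y. Wu, J. Xu, and S. H. Yu, ``Random graph matching at Otter's threshold via counting chandeliers,'' in \emph{Proc. STOC}, 2023.
\bibitem{DL} J. Ding and Z. Li, ``A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation,'' arXiv preprint, 2023.
\bibitem{WZWW} Z. Wang, N. Zhang, W. Wang, and L. Wang, ``On the feasible region of efficient algorithms for attributed graph alignment,'' arXiv:2201.10106.
\bibitem{WWW} Z. Wang, W. Wang, and L. Wang, ``Efficient algorithms for attributed graph alignment with vanishing edge correlation,'' in \emph{Proc. COLT}, 2024. arXiv:2308.09210.
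\bibitem{DDL} J. Ding, H. Du, and Z. Li, ``Low-degree hardness of detection for correlated Erd\H{o}s--R\'enyi graphs,'' arXiv:2311.15931.
\bibitem{Li} Z. Li, ``Algorithmic contiguity from low-degree conjecture and its consequences in correlated random graphs,'' arXiv preprint, 2025.
\bibitem{HWX} B. Hajek, Y. Wu, and J. Xu, ``Computational lower bounds for community detection on random graphs,'' in \emph{Proc. COLT}, 2015. arXiv:1406.6625.
\bibitem{BB} M. Brennan and G. Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' in \emph{Proc. COLT}, 2020. arXiv:2005.08099.
\bibitem{BJ} G. Bresler and T. Jiang, ``Detection-recovery and detection-refutation gaps via reductions from planted clique,'' in \emph{Proc. COLT}, 2023. arXiv:2306.17719.
\bibitem{SW} Y. Sohn and A. S. Wein, ``Sharp phase transitions in estimation with low-degree polynomials,'' arXiv:2502.14407.
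\bibitem{AYZ} N. Alon, R. Yuster, and U. Zwick, ``Color-coding,'' \emph{J. ACM}, 1995.
\bibitem{Cygan} M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Soca{\l}a, ``Tight lower bounds on graph embedding problems,'' \emph{J. ACM}, 2017.
\bibitem{BaBu} H. G. Barrow and R. M. Burstall, ``Subgraph isomorphism, matching relational structures and maximal cliques,'' \emph{Inf. Process. Lett.}, 1976.
\bibitem{SCP} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{YaGr} L. Yartseva and M. Grossglauser, ``On the performance of percolation graph matching,'' in \emph{Proc. ACM COSN}, 2013.
\bibitem{SGE19} F. Shirani, S. Garg, and E. Erkip, ``A concentration of measure approach to database de-anonymization,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{LS} J. Lubars and R. Srikant, ``Correcting the output of approximate graph matching algorithms,'' in \emph{Proc. IEEE INFOCOM}, 2018.
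\bibitem{CX} Y. Chen and J. Xu, ``Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices,'' \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{BWZ} G. Ben Arous, A. S. Wein, and I. Zadik, ``Free energy wells and overlap gap property in sparse PCA,'' in \emph{Proc. COLT}, 2020.
\bibitem{GZ} D. Gamarnik and I. Zadik, ``The landscape of the planted clique problem: Dense subgraphs and the overlap gap property,'' arXiv:1904.07174.
\bibitem{CMK} D. Cullina, P. Mittal, and N. Kiyavash, ``Fundamental limits of database alignment,'' in \emph{Proc. IEEE ISIT}, 2018.
\end{thebibliography}

\end{document}
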